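\documentclass[12pt]{article}
\usepackage{amsmath, amssymb, amsthm, fullpage}
\theoremstyle{definition}
\newtheorem{claim}{Claim}
\newtheorem{lemma}{Lemma}
\newcommand{\ones}{\mathbf 1}
\newcommand{\reals}{\mathbf R}
\newcommand{\Expect}{\mathop{\bf E{}}}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\sgn}{sgn}

\title{Expanding MEV in Liquidations:\\ A Sampling Theorem and an Uncertainty Principle}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Maximal Extractable Value (MEV) available from reordering $n$ transactions is a function on the symmetric group, and it has been proposed that such functions be expanded in liquidations.
We ask what this expansion costs.
Here a liquidation is the event that a running sum of price impacts crosses a barrier, and portfolios may hold long and short positions in many markets.
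With integer impacts and sells of at most $W$ ticks, liquidations span all payoffs that depend on the relative order of $k$ transactions if and only if $k\le 2W+1$.
With arbitrary impacts, a nonzero portfolio of $N\ge2$ liquidations is nonzero on at least $n!/O(\log N)^n$ orderings.
If it is also nonnegative and $\log_2 N\le n/\log_2 n$, its maximum is at most $O(\log N)^n$ times its mean.
For $\log_2N\le n/2-1$, neither bound can be improved beyond the constant in the base.
The number of liquidations needed to single out one ordering lies between $\Omega(1.32^n)$ and $O(1.42^n)$.
\end{abstract}

\section{Introduction}
A validator who chooses the order of a block can profit from that choice~\cite{daian}.
How much it gains depends on the applications that the block touches.
Lending protocols are an extreme case.
A loan is liquidated as soon as the price of its collateral falls through a barrier, so exchanging two neighboring trades can switch the entire payoff on or off.

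\paragraph{Liquidations as a Basis.}
Chitra~\cite{chitra} models reordering MEV by a payoff $f:S_n\to\reals$ and measures unfairness by comparing its maximum with its mean.
That paper suggests reading a general payoff as a combination of liquidations, and draws an analogy with the Nyquist--Shannon theorem.
The suggestion builds on Angeris, Chitra, Diamandis and Kulkarni~\cite{specter}, who expand payoffs in indicators of single orderings and describe these indicators as similar in spirit to liquidations.

However, a price barrier is a very special kind of event, and for $n\ge3$ it never isolates a single ordering.
This raises a question which, to our knowledge, has not been asked:
\emph{how finely must prices move, and how many liquidations must be combined, to express a given payoff?}

Without constraints, liquidations do span all payoffs.
Viewed as a function of the trades, the event that an ordering avoids a barrier at the initial price is a permutohedral cone.
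The indicators of these cones are linearly independent~\cite[Prop.~12]{early}, which implies spanning.
That argument uses duality of cones and does not address the size of the trades or the number of terms.

\paragraph{Uncertainty Principles.}
The classical discrete uncertainty principle says that a function and its Fourier transform cannot both have small support~\cite{ds,ww}.
In~\cite{chitra}, a version for $S_n$ is used to bound unfairness in terms of the degree of the payoff.
No bound of that kind can help for general liquidations.
We will see that one liquidation can have degree $n-1$, the same as the indicator of a single ordering.
We therefore measure complexity by the number of liquidations in a payoff.

\paragraph{This Paper.}
We first find the exact price resolution needed for payoffs that compare $k$ transactions at a time (Claim~\ref{c:sampling}), and the exact set of Fourier modes reached by bounded integer trades (Claim~\ref{c:band}).
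We then prove an uncertainty principle between the support of a payoff and its number of liquidations (Claim~\ref{c:uncertainty}).
Finally, we show that singling out one ordering takes exponentially many liquidations (Claim~\ref{c:point}).

Two ingredients are borrowed.
The obstruction in Claim~\ref{c:sampling} is the standard polynomial of Amitsur and Levitzki~\cite{al}, and that claim can be read as an analogue of their theorem for truncated shift operators.
The induction in Claim~\ref{c:uncertainty} halves the number of terms at each step, a device familiar from the study of sparse polynomials.

\paragraph{Notation.}
We assume $n\ge2$ and write $[n]=\{1,\dots,n\}$.
In an ordering $\pi\in S_n$, the $i$th transaction executed is $\pi(i)$.
For $t\in\{0,\dots,n\}$, the \emph{prefix at cut $t$} is $P_t(\pi)=\{\pi(1),\dots,\pi(t)\}$.
The ordering $\pi s_t$ is $\pi$ with positions $t$ and $t+1$ exchanged, and $\delta_\pi$ is the indicator of $\pi$.
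For $x\in\reals^n$ we write $x(P)=\sum_{i\in P}x_i$.
Expectations are uniform over $S_n$, and $\|f\|_1=\sum_\pi|f(\pi)|$.

\section{Background}
\subsection{Payoff Functions}
A \emph{market} is a pair $(x,h)$ with $x\in\reals^n$ and $h\ge0$.
Transaction $i$ moves the price by $x_i$, and it is a \emph{buy} if $x_i>0$ and a \emph{sell} if $x_i<0$.
The buffer $h$ is the largest fall in price that the loan can withstand.
We call a set $P$ of transactions \emph{safe} if $h+x(P)\ge0$, and write $\chi(P)$ for the indicator of this condition.
The \emph{survival} and \emph{liquidation} payoffs are
\[
V_{x,h}(\pi)=\prod_{t=0}^n\chi(P_t(\pi)),\qquad L_{x,h}=1-V_{x,h}.
\]
We abbreviate $V_{x,0}$ to $V_x$.
The liquidation example of~\cite[\S2.3]{chitra} is the case in which every $x_i=\pm1$.

\paragraph{Portfolios.}
A \emph{portfolio} is a real linear combination of liquidation payoffs and the constant $1$.
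Each term may use its own market, since one block can move many prices in different ways.
As $V_0=1$, portfolios are exactly the linear combinations of survival payoffs.
We define $\rank(f)$ to be the least number of survival payoffs whose span contains $f$.
A portfolio of $N$ liquidations has rank at most $N+1$, and a payoff of rank $N$ is a portfolio of at most $N$ liquidations.

\paragraph{Example: Local payoffs.}
A payoff is \emph{$k$-local} if it is a sum of functions that each depend only on the relative order of at most $k$ transactions.
A fixed reward for front-running is $2$-local, a fixed reward for a sandwich is $3$-local, and every payoff is $n$-local.
If price impact is additive and the profit on each trade is a polynomial of degree $r$ in the current price, then the total profit is $(r+1)$-local.

\paragraph{Fairness Functionals.}
For a nonzero payoff $f\ge0$, the multiplicative fairness functional of~\cite{chitra} is
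\[
\Lambda^\star(f)=\frac{\|f\|_\infty}{\Expect[f]}.
\]
It ranges from $1$ for constants to $n!$ for $\delta_\pi$.
It also determines the additive cost of MEV, since $\|f\|_\infty-\Expect[f]=(1-1/\Lambda^\star(f))\|f\|_\infty$.

\subsection{Representation Theory}
The irreducible representations $\rho^\lambda$ of $S_n$ are indexed by partitions $\lambda\vdash n$.
The Fourier transform of $f$ is $\hat f(\lambda)=\sum_\pi f(\pi)\rho^\lambda(\pi)$, and its \emph{degree} is the largest $n-\lambda_1$ with $\hat f(\lambda)\ne0$~\cite{fklm}.
Only Claim~\ref{c:band} uses these notions.

\section{Main Results}
The first two results concern the size of the trades, and the last two concern the number of liquidations.
All proofs are in the appendices.

\paragraph{Sampling Theorem.}
Each additional tick of downward price movement lets liquidations compare exactly two more transactions.

\begin{claim}\label{c:sampling}
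Let $W\ge1$ and $1\le k\le n$ be integers.
\begin{enumerate}
\item[(a)] If $k\le2W+1$, every $k$-local payoff is a linear combination of payoffs $V_x$ with integer impacts $-W\le x_i\le W+1$. If $k\le2W$, impacts $|x_i|\le W$ suffice.
\item[(b)] If $k\ge2W+2$, there is a $k$-local payoff $f$ with values $\pm1$ such that $\|f-g\|_\infty\ge1$ for every portfolio $g$ whose markets each have at most $W$ distinct sell sizes. Here impacts and buffers may be arbitrary reals.
\end{enumerate}
\end{claim}

In particular, integer markets with sells of at most $W$ ticks span all payoffs if and only if $W\ge\lfloor n/2\rfloor$.
Beyond the threshold, the payoff in (b) cannot even be approximated better than by zero.
The proof of (a) is an explicit inclusion--exclusion formula that prepends transactions to a prescribed order.

The same number $2W+1$ is a band limit in the Fourier sense, for every $n$.

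\begin{claim}\label{c:band}
Let $W\ge1$ be an integer and $\lambda\vdash n$.
There is a market with integer impacts $|x_i|\le W$ and $\hat L_{x,h}(\lambda)\ne0$ if and only if $\lambda$ has at most $2W+1$ rows.
Hence the largest degree of such a liquidation is $n-\lceil n/(2W+1)\rceil$.
\end{claim}

\paragraph{Uncertainty Principle.}
A payoff cannot be both concentrated on few orderings and built from few liquidations.

\begin{claim}\label{c:uncertainty}
Let $f:S_n\to\reals$ be nonzero and let $k=\lfloor\log_2\rank(f)\rfloor$. Then
\begin{align}
|\supp f|\cdot(8k+2)^n&\ge n!,\label{e:supp}\\
\|f\|_\infty&\le2\,(2n^2)^k\,(8k+2)^n\,\Expect|f|.\label{e:fair}
\end{align}
Conversely, for each integer $0\le k\le n/2-1$ there is a nonzero $\{0,1\}$-valued payoff $f$ of rank at most $2^k$ with
\[
\Lambda^\star(f)=\frac{n!}{|\supp f|}\ge\Big(\frac{k+1}{3}\Big)^n.
\]
\end{claim}

When $k=O(n/\log n)$, the factor $(2n^2)^k$ changes only the constant in the base.
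In this range, the worst value of $\Lambda^\star$ over nonnegative payoffs of rank at most $2^k$ is therefore $\Theta(k+1)^n$.

We sketch the upper bound.
Slide one transaction through the block.
It is a buy or a sell in each market, so each survival payoff can respond in only one direction.
It follows that at all but one step of the slide, the change in $f$ is itself a payoff with at most half as many terms, on a slightly restricted set of orderings.
If one of these changes is large, we apply induction to it.
If none is, every transaction can slide to one end of the block at little cost, and $f$ stays large on a $2^{-n}$ fraction of the orderings.

\paragraph{Single Orderings.}
For $f=\delta_\pi$, inequality~\eqref{e:supp} already gives an exponential lower bound on the rank.
A direct argument gives a better base and also bounds the total position size.
Define $p_1=p_2=1$, $p_3=2$ and $p_n=p_{n-2}+p_{n-3}$, so that $p_n=\Theta(\rho^n)$, where $\rho=1.3247\ldots$ solves $\rho^3=\rho+1$.

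\begin{claim}\label{c:point}
For every $\pi\in S_n$ we have $p_n\le\rank(\delta_\pi)\le2^{\lfloor(n-1)/2\rfloor}$.
Moreover, every expansion $\delta_\pi=\sum_jc_jV_{x^j,h_j}$ has $\sum_j|c_j|\ge p_n$.
\end{claim}

\paragraph{Examples.}
For three and four transactions, the construction behind Claim~\ref{c:sampling} gives
\[
\delta_{123}=L_{(-1,2,-1),0}-L_{(0,1,-1),0},\qquad
\delta_{1234}=L_{(1,-2,2,-1),0}-L_{(1,-1,1,-1),0}.
\]
If all other transactions have zero impact, the first identity expresses a sandwich as one long and one short liquidation.
By Claim~\ref{c:sampling}(b), the second identity has no counterpart with unit sells.

\subsection{Implications for MEV}
Portfolios of polynomially many liquidations are far from the worst case.
If they are nonnegative, their fairness functional is at most $O(\log n)^n$, whereas general payoffs reach $n!$.
This holds regardless of degree, trade sizes and position sizes.

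Inequalities~\eqref{e:supp} and~\eqref{e:fair} and the lower bounds in Claim~\ref{c:point} use additivity of price impact only through one fact:
\begin{quote}
$(\ast)$ In a given market, no transaction can both make some safe set unsafe and make some unsafe set safe.
\end{quote}
They therefore hold for any liquidation rule that depends on the set of executed transactions and satisfies $(\ast)$.

\subsection{Implications for Fair Ordering}
Consider a randomized sequencing rule that does not look at the contents of transactions, so that it is a fixed distribution on $S_n$.
Suppose that it gives the same liquidation probability as a uniform shuffle in every integer market with sells of at most $W$ ticks.
By Claim~\ref{c:sampling}(a), it then puts any set of at most $2W+1$ transactions in uniformly random relative order.
Unit sells are thus enough to audit sandwiches.
The number $2W+1$ is optimal: for $n=2W+2$, the proof of (b) shows that a uniformly random \emph{even} permutation passes every such test.

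Now suppose that a rule splits the block into $m\le n/2$ batches of nearly equal size and fixes the order of the batches.
By~\eqref{e:supp} and Appendix~\ref{a:construct}, the least rank of a nonzero payoff supported on the valid orderings lies between $2^{m/24-1/4}$ and $2^{m-1}$.
Rewarding only compliant orderings therefore takes exponentially many liquidations in the number of batches.

\section{Conclusion}
Liquidations can express every reordering payoff, and we have quantified the two resources that this takes.
Comparing $k$ transactions needs sells of $\lfloor k/2\rfloor$ ticks.
Concentrating a payoff on a $K^{-n}$ fraction of the orderings needs $2^{\Theta(K)}$ liquidations, for $K$ between a large constant and $n/6$.

Three gaps remain.
We do not know the exact base in Claim~\ref{c:point}, or whether the factor $(2n^2)^k$ in~\eqref{e:fair} can be replaced by $O(1)^n$ for all $k$.
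We also do not know whether, for general $W$, buys of $W+1$ ticks can be avoided in the boundary case $k=2W+1$ of Claim~\ref{c:sampling}.

\appendix
\section{Proof of Claim~\ref{c:sampling}}\label{a:sampling}
We write $a\prec b$ if $a$ is executed before $b$, and $b\prec U$ if $b$ is executed before every element of $U$.

\begin{lemma}\label{l:peel}
Let $U\subset[n]$ and $b\notin U$.
Suppose that $x_i\ge0$ on $U$, that $x_i\le0$ off $U$, and that $x_b=0$.
For $S\subseteq U$, let $x^S$ be obtained from $x$ by adding $1$ to each coordinate in $S$ and subtracting $|S|$ from coordinate $b$. Then
\begin{equation}\label{e:peel}
\sum_{S\subseteq U}(-1)^{|S|}V_{x^S}=V_x\cdot\ones[b\prec U].
\end{equation}
\end{lemma}
\begin{proof}
Fix an ordering.
If $b\prec U$, the prefix ending at $b$ has $x^S$-sum at most $-|S|$, so only $S=\emptyset$ contributes.

Otherwise, let $a$ be the last element of $U$ executed before $b$.
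Toggling the membership of $a$ in $S$ changes only the sums of those prefixes that contain $a$ but not $b$.
All transactions after $a$, up to and including $b$, have nonpositive impact.
So each of these prefixes is safe whenever the prefix ending at $b$ is safe, and the sum of that last prefix is unchanged.
Toggling $a$ therefore preserves $V_{x^S}$ and reverses the sign, and the sum vanishes.
\end{proof}

Suppose in addition that $a\notin U\cup\{b\}$ and $x_a=0$.
Subtracting~\eqref{e:peel} for $U\cup\{a\}$ from~\eqref{e:peel} for $U$ gives
\begin{equation}\label{e:pair}
\sum_{S\subseteq U}(-1)^{|S|}V_{x^{S\cup\{a\}}}=V_x\cdot\ones[a\prec b\text{ and }b\prec U].
\end{equation}

\paragraph{Part (a).}
We show by induction on $j$ that $\ones[a_1\prec b_1\prec\dots\prec a_j\prec b_j]$ is an integer combination of payoffs $V_x$, where $x$ is an integer vector with
\[
1\le x_{a_i}\le j,\qquad -j\le x_{b_i}\le-1,\qquad\text{and all other coordinates zero.}
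\]
For $j=0$, take $V_0=1$.
Given such an expansion and two new transactions $a,b$, apply~\eqref{e:pair} to each term with $U=\{a_1,\dots,a_j\}$.
This multiplies the indicator by $\ones[a\prec b\text{ and }b\prec U]$, and so gives the indicator of $a\prec b\prec a_1\prec\dots\prec b_j$.
The new impacts have the required signs and lie between $1$ and $j+1$ in absolute value, which completes the induction.

For an odd number of transactions, apply~\eqref{e:peel} to each term instead.
This gives the indicator of $b\prec a_1\prec\dots\prec b_j$, with sells of size at most $j$ and buys of size at most $j+1$.
Since $k$-local payoffs are spanned by indicators of relative orders of at most $k$ transactions, (a) follows.

\paragraph{Part (b).}
Let $m=2W+2$, view $S_m$ as the orderings with $\pi(i)=i$ for $i>m$, and put
\[
\Phi(g)=\sum_{\pi\in S_m}\sgn(\pi)g(\pi).
\]
We show that $\Phi(V_{x,h})=0$ whenever the market has at most $W$ distinct sell sizes.
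If two transactions in $[m]$ have equal impact, exchanging their labels preserves $V_{x,h}$ and reverses the sign.

Otherwise $[m]$ contains at most $W$ sells.
In each $\pi\in S_m$, one of the $W+1$ pairs of positions $(1,2),\dots,(m-1,m)$ then contains no sell.
Swap the first such pair.
This is a sign-reversing involution.
It changes one prefix, and in both orderings that prefix is safe whenever the preceding prefix is safe.
So it preserves $V_{x,h}$, and again $\Phi(V_{x,h})=0$.

Let $f$ be the sign of the relative order of the transactions in $[m]$, which is $k$-local.
For any portfolio $g$ as in (b), we get $m!=\Phi(f-g)\le m!\,\|f-g\|_\infty$. \qed

\section{Proof of Claim~\ref{c:band}}
If $x$ takes at most $2W+1$ values, then $L_{x,h}$ is invariant under relabeling by a Young subgroup with at most $2W+1$ factors.
By Young's rule~\cite{fh}, its transform vanishes on partitions with more rows.

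For the converse, $\lambda=(n)$ is trivial, and otherwise $\hat L_{x,0}(\lambda)=-\hat V_x(\lambda)$.
We need the signed counts
\[
D_j=\sum_{\pi\in S_{2j}}\sgn(\pi)\,V_{(1,-1,2,-2,\dots,j,-j)}(\pi),\qquad D_0=1.
\]
By Appendix~\ref{a:sampling}, the indicator of the identity in $S_{2j}$ is an integer combination of payoffs $V_x$ with all $x_i\in\{\pm1,\dots,\pm j\}$.
Take the signed sum of both sides.
A term with a repeated impact gives $0$, and any other term gives $\pm D_j$.
Hence $D_j$ divides $1$, so $D_j=\pm1$.

Let $E$ be a real vector space with basis $e_{-W},\dots,e_W$, and let $S_n$ act on $E^{\otimes n}$ by permuting the factors.
Define a linear functional by $\omega(e_{x_1}\otimes\dots\otimes e_{x_n})=V_x(\mathrm{id})$.
For $v\in E^{\otimes n}$, the function $\pi\mapsto\omega(v\cdot\pi)$ is a combination of payoffs $V_x$ with $|x_i|\le W$.
If $v$ is in the $\lambda$-isotypic component, this function is a matrix coefficient of $\rho^\lambda$.
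It therefore suffices to find such a $v$ with $\omega(v)\neq0$.

For $\varepsilon\ne0$, take the basis
\[
v_{2j-1}=e_0+\varepsilon^je_j,\quad v_{2j}=\varepsilon^{-j}e_{-j}\quad(1\le j\le W),\qquad v_{2W+1}=e_0.
\]
Let $v$ be the tensor product, over the columns of $\lambda$, of $v_1\wedge\dots\wedge v_c$, where $c\le2W+1$ is the column length and $\wedge$ is the signed sum over all orders.
This is a highest weight vector of weight $\lambda$ for $\mathrm{GL}(E)$, so it is $\lambda$-isotypic by Schur--Weyl duality~\cite{fh}.

Put $w_j=e_1\wedge e_{-1}\wedge\dots\wedge e_j\wedge e_{-j}$.
A column of length $2j$ equals $w_j$ plus wedges that contain $e_0$.
These extra wedges contribute nothing to $\omega(v)$, because the position of a zero impact does not affect survival and its $2j$ possible positions carry alternating signs.
A column of length $2j+1$ equals $w_j\wedge e_0$ plus terms with positive powers of $\varepsilon$.
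By the same alternation, $w_j\wedge e_0$ contributes as $w_j$ does.

Thus $\omega(v)$ is a polynomial in $\varepsilon$.
In its constant term every column has total impact zero, so survival factors over the columns.
That term is $\prod_cD_{\lfloor c/2\rfloor}=\pm1$, and so $\omega(v)\ne0$ for small $\varepsilon\neq0$.
Finally, the least value of $\lambda_1$ among partitions with at most $2W+1$ rows is $\lceil n/(2W+1)\rceil$. \qed

\section{Proof of Claim~\ref{c:uncertainty}}
\subsection{The inequalities}
The induction runs over restricted sets of orderings.
A \emph{frame} is an ordered partition $F=(B_1,\dots,B_m)$ of $[n]$ into nonempty blocks.
Let $S_F$ be the set of orderings that execute $B_1$ first, then $B_2$, and so on.
A multinomial coefficient with $m$ parts is at most $m^n$, so $|S_F|\ge n!/m^n$.

The cuts at the ends of blocks are \emph{boundaries}, and the prefix at a boundary is constant on $S_F$.
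A cut is \emph{active} if it lies inside, or at an end of, a block with at least two elements.
An \emph{$F$-term} is a function on $S_F$ of the form
\[
\pi\mapsto\prod_{t\text{ active}}\chi(P_t(\pi))
\]
for some market.
Let $\rank_F(f)$ be the least number of $F$-terms whose span contains $f:S_F\to\reals$.
For the frame with one block, this is $\rank(f)$.

Fix $F$ with $m$ blocks, and fix an expansion of $f$ into $N=\rank_F(f)$ terms.
An \emph{edge} is a pair $\{\pi,\pi s_t\}\subset S_F$, where the cut $t$ is strictly inside a block.
Given an edge and another cut $t'$ strictly inside the same block, let $F'$ be the frame with $\pi\in S_{F'}$ whose boundaries are those of $F$ together with $t-1$, $t$, $t+1$ and $t'$.
It has at most $m+4$ blocks.
Define the \emph{difference}
\[
g(\sigma)=f(\sigma)-f(\sigma s_t),\qquad\sigma\in S_{F'}.
\]
The pairs $\{\sigma,\sigma s_t\}$ with $\sigma\in S_{F'}$ are disjoint subsets of $S_F$, so
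\begin{equation}\label{e:mass}
|\supp g|\le|\supp f|,\qquad\|g\|_1\le\|f\|_1.
\end{equation}
Call the edge \emph{light} if $\rank_{F'}(g)\le N/2$ for some choice of $t'$ and of the endpoint $\pi$.
A \emph{line} is the path of edges traced by moving one transaction through all the positions of its block, with the others kept in a fixed order.

\begin{lemma}\label{l:light}
Every line has at most one edge that is not light.
\end{lemma}
\begin{proof}
The difference of a single $F$-term is
\[
\big(\chi(P_t(\pi))-\chi(P_t(\pi s_t))\big)\prod_{r\ne t\text{ active in }F}\chi(P_r(\sigma)).
\]
Every cut that is active in $F'$ appears in this product, and the other cuts that appear are boundaries of $F'$.
So this is a scalar multiple of an $F'$-term.
It vanishes identically unless the first factor is nonzero and the prefixes of $\pi$ at $t-1$, $t+1$ and $t'$ are all safe.

Take two edges, at cuts $s<t$, on a line of the transaction $a$.
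Use $t$ as the extra cut for the first edge and $s$ as the extra cut for the second.
Let $R_i$ be the set of the first $i$ transactions other than $a$.
If a term has a nonzero difference at the first edge, then
\[
\chi(R_{s-1})=\chi(R_{t-1}\cup\{a\})=1,\qquad\chi(R_{s-1}\cup\{a\})\ne\chi(R_s).
\]
If it has a nonzero difference at the second edge, then
\[
\chi(R_s)=\chi(R_t\cup\{a\})=1,\qquad\chi(R_{t-1}\cup\{a\})\ne\chi(R_t).
\]
Together these say that adding $a$ makes the safe set $R_{s-1}$ unsafe and makes the unsafe set $R_t$ safe.
This contradicts $(\ast)$.
Each of the $N$ terms therefore contributes to at most one of the two differences, and one of the two edges is light.
\end{proof}

\begin{lemma}\label{l:slide}
From any $\pi\in S_F$, at least $2^{-n}|S_F|$ orderings can be reached by paths of at most $n^2$ light edges.
\end{lemma}
\begin{proof}
Process the transactions one at a time, in a fixed order.
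At each stage, every block consists of a left group of processed transactions, then the unprocessed ones, then a right group of processed ones.
Both groups start empty.

By Lemma~\ref{l:light}, all edges on at least one side of the next transaction on its line are light.
Pick such a side by a fixed rule.
If the group on that side has $\ell$ elements, slide the transaction to a uniformly random one of the $\ell+1$ slots of that group.
The whole process uses at most $n^2$ edges, all of them light.

Later moves never change the relative order of processed transactions, so different sequences of choices end in different orderings.
A sequence that ends with groups of sizes $\ell_i$ and $r_i$ in block $B_i$ has probability
\[
\prod_i\frac1{\ell_i!\,r_i!}\le\prod_i\frac{2^{|B_i|}}{|B_i|!}=\frac{2^n}{|S_F|}.
\]
These probabilities sum to one, which gives the bound.
\end{proof}

We now prove the following by induction on $k\ge0$.
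If $F$ has at most $m$ blocks, $f\ne0$ and $\rank_F(f)<2^{k+1}$, then
\begin{equation}\label{e:induct}
|\supp f|\ge M,\qquad\|f\|_1\ge\frac{M\,\|f\|_\infty}{2(2n^2)^k},\qquad\text{where }M=\frac{n!}{(2m+8k)^n}.
\end{equation}
The difference $g$ attached to a light edge has rank less than $2^k$.
If $g\ne0$, then $k\ge1$ and the inductive hypothesis applies to $g$ with $(m+4,k-1)$, for which $M$ is the same.
Note also that $2^{-n}|S_F|\ge M$.

For the support, suppose first that $f$ changes across some light edge.
Its difference is then nonzero, and~\eqref{e:mass} gives $|\supp f|\ge M$.
Otherwise, Lemma~\ref{l:slide} applied at a point of the support gives $M$ orderings with the same nonzero value.

For the norm, suppose first that $f$ changes by more than $\|f\|_\infty/(2n^2)$ across some light edge.
Then
\[
\|f\|_1\ge\|g\|_1\ge\frac{M\,\|g\|_\infty}{2(2n^2)^{k-1}}\ge\frac{M\,\|f\|_\infty}{2(2n^2)^k}.
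\]
Otherwise, Lemma~\ref{l:slide} applied at a maximizer of $|f|$ gives $M$ orderings on which $|f|\ge\|f\|_\infty/2$.
This proves~\eqref{e:induct}, and the case $m=1$ gives~\eqref{e:supp} and~\eqref{e:fair}.

\subsection{The construction}\label{a:construct}
\begin{lemma}\label{l:scales}
Let $B_1,\dots,B_{k+1}$ partition $[n]$, where $|B_i|\ge2$ for $i\le k$ and $B_{k+1}$ may be empty.
Choose $a_i\in B_i$ for $i\le k$.
Let $f$ be the indicator that the blocks are executed in order and that each $B_i$ with $i\le k$ begins with $a_i$.
Then $\rank(f)\le2^k$, and $\rank(f)\le2^{k-1}$ if $B_{k+1}$ is empty.
\end{lemma}
\begin{proof}
For $\epsilon\in\{\pm1\}^k$ and a large number $R$, define $x^\epsilon$ as follows.
For $i\le k$, give $a_i$ the impact $(|B_i|-1+\epsilon_i/2)R^i$, and give the other elements of $B_i$ the impact $-R^i$.
Give the elements of $B_{k+1}$ the impact $R^{k+1}$.
Take buffer zero.

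The \emph{level} of a nonempty set $P$ is the largest $i$ such that $P$ meets $B_i$.
That block contributes at least $R^i/2$ in absolute value to $x^\epsilon(P)$, so for large $R$ it decides the sign.
Sets of level $k+1$ are therefore safe.
A set $P$ of level $i\le k$ is safe exactly when $a_i\in P$ and either $B_i\not\subseteq P$ or $\epsilon_i=1$.

Let $A(\pi)$ be the indicator that every prefix of level $i\le k$ contains $a_i$.
Let $I(\pi)$ be the set of $i\le k$ such that some prefix of level $i$ contains $B_i$.
Then $V_{x^\epsilon}(\pi)=A(\pi)\prod_{i\in I(\pi)}\ones[\epsilon_i=1]$, and so
\[
\sum_\epsilon\epsilon_1\cdots\epsilon_k\,V_{x^\epsilon}(\pi)=A(\pi)\,\ones\big[I(\pi)=[k]\big].
\]
We have $I(\pi)=[k]$ exactly when the blocks are executed in order, so the right side is $f(\pi)$.
If $B_{k+1}$ is empty, the terms with $\epsilon_k=-1$ vanish because $[n]$ is unsafe.
\end{proof}

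For $k\le n/2-1$, apply Lemma~\ref{l:scales} to $k+1$ blocks of nearly equal size.
Their multinomial coefficient is the largest of the $\binom{n+k}{k}$ coefficients that sum to $(k+1)^n$.
Since $\binom{n+k}k\le2^{n+k}\le3^n$, we get
\[
\frac{n!}{|\supp f|}\ge\frac{n!}{\prod_i|B_i|!}\ge\Big(\frac{k+1}3\Big)^n.
\]
This completes the proof of Claim~\ref{c:uncertainty}. \qed

\section{Proof of Claim~\ref{c:point}}
By relabeling, we may take $\pi$ to be the identity.
The upper bound is Lemma~\ref{l:scales} with $k=\lfloor n/2\rfloor$ blocks of size two.

For the lower bounds, let $\mathcal M$ be the family of subsets of $[n-1]$ that contain no two consecutive integers and are maximal with this property.
The least element of such a set is $1$ or $2$, which gives the recurrence for $|\mathcal M|=p_n$.
For $M\in\mathcal M$, define
\[
\Phi_M(f)=\sum_{K\subseteq M}(-1)^{|K|}f\Big(\prod_{t\in K}s_t\Big),
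\]
so that $\Phi_M(\delta_\pi)=1$.
Write $P_t=\{1,\dots,t\}$ and $P_t'=P_{t-1}\cup\{t+1\}$.
Each swap changes only its own prefix, so
\[
\Phi_M(V_{x,h})=\prod_{t\in\{0,\dots,n\}\setminus M}\chi(P_t)\;\prod_{t\in M}\big(\chi(P_t)-\chi(P_t')\big)\in\{0,\pm1\}.
\]

Suppose that this is nonzero for two different sets $M,M'\in\mathcal M$.
By maximality, there is an element of $M\setminus M'$, and it has a neighbor in $M'$.
After possibly exchanging $M$ and $M'$, we thus have $s\in M$ and $s+1\in M'$ for some $s$.
Then $s-1$ and $s+1$ lie outside $M$, and $s$ and $s+2$ lie outside $M'$.
So $P_{s-1},P_s,P_{s+1},P_{s+2}$ are all safe, which forces $P_s'$ and $P_{s+1}'$ to be unsafe.
But
\[
P_s'=P_{s-1}\cup\{s+1\},\qquad P_{s+2}=P_{s+1}'\cup\{s+1\},
\]
so transaction $s+1$ violates $(\ast)$.

Each survival payoff is therefore detected by at most one of the $p_n$ functionals $\Phi_M$, while all of them take the value $1$ on $\delta_\pi$.
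Any expansion $\delta_\pi=\sum_jc_jV_{x^j,h_j}$ must have at least $p_n$ terms, and
\[
p_n=\sum_{M\in\mathcal M}\Phi_M(\delta_\pi)\le\sum_j|c_j|\sum_{M\in\mathcal M}|\Phi_M(V_{x^j,h_j})|\le\sum_j|c_j|.
\]
This proves the claim. \qed

\end{document}
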